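# Learning interaction kernels in heterogeneous systems of agents without coercivity: the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the interaction kernels of a first-order system with several types of agents in $\mathbb R^d$ from $M$ independent trajectories. Lu, Maggioni and Tang obtained the $L^2$ rate $(\log M/M)^{s/(2s+1)}$ for kernels of smoothness $s$, under a coercivity condition that involves the unknown dynamics. We show that this condition can fail for a bounded initial density, and that it is not needed when $d\ge2$. Least squares is strongly consistent for every absolutely continuous initial distribution. For bounded densities with a mild tail condition it converges at the rate
$$M^{-s/(2s+2/(d-1))},$$
for any number of types and any observation times. This is faster than the earlier rate in every dimension $d\ge3$. With at least $d+3$ agents and one observation time, no estimator has a better exponent. In particular, the earlier rate cannot hold in the plane without a further assumption. We also determine the exponent for densities in $L^p$.

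## 1 Introduction

Agents that attract or repel each other in pairs are used to model mixtures of particles, predators and their prey, and the formation of opinions. The interaction laws are seldom known and have to be inferred from observed motion. We consider $N$ agents in $\mathbb R^d$, divided into $K$ known types. Agent $i$ has type $k_i$, and $N_k$ agents have type $k$. The state $X=(x_1,\dots,x_N)$ solves $\dot X=f_\phi(X)$, where
$$f_\phi(X)_i=\sum_{j\ne i}\frac1{N_{k_j}}\phi_{k_ik_j}(r_{ij})(x_j-x_i),\qquad r_{ij}=|x_j-x_i|. \tag{1.1}$$
We observe positions and velocities at times $0=t_1<\dots<t_L=T$ along $M$ trajectories. Their initial conditions are independent, with unknown law $\mu_0$. A least squares estimator of $\phi=(\phi_{kk'})$ is a minimizer, over a hypothesis space $\mathcal H$, of
$$\mathcal E_M(\varphi)=\frac1{ML}\sum_{m,l}\big\|\dot X^{(m)}(t_l)-f_\varphi(X^{(m)}(t_l))\big\|_{\mathcal S}^2,\qquad \|X\|_{\mathcal S}^2=\sum_i\frac{|x_i|^2}{N_{k_i}}. \tag{1.2}$$

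This approach goes back to Bongini et al. (2017) and Lu et al. (2019). For heterogeneous systems the basic result is Theorem 6 of Lu, Maggioni and Tang (2021), hereafter LMT. In the norm $\|\cdot\|_\rho$ of Section 2.1, it gives the rate $M^{-1/4}$ over a Lipschitz ball. It gives $(\log M/M)^{s/(2s+1)}$ when $\phi$ can be approximated to accuracy $O(n^{-s})$ by spaces of dimension $O(n)$. Both statements assume a coercivity condition.

Later work keeps this condition or a substitute for it. Miller et al. (2020) treat second-order systems, and Feng, Kulick and Tang (2025) treat Gaussian process estimators for several species. Wang, Seroussi and Lu (2023) remove the logarithm, under coercivity, in a static model with one type and noisy velocities. Zhang, Wang and Lu (2025) study ill-posed kernel learning under assumptions on the spectral decay of the normal operator.

Coercivity itself is known in special situations. At a single observation time, it holds for exchangeable Gaussian positions (LMT, Section 5) and for conditionally i.i.d. positions of one type (Wang, Seroussi and Lu, 2023). It also holds for certain linear or ergodic stochastic systems (Li et al., 2021; Li and Lu, 2020). Feng, Kulick and Tang (2025) list its characterization for general multi-species systems as open. This leads to the following question.

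**(Q)** If we assume only that the initial condition has a density, can the kernels be learned, and at what rate?

### 1.1 Contribution and main results

We answer (Q) for $d\ge2$. For densities in an $L^p$ class, $1<p\le\infty$, put
$$\nu=(d-1)\Big(1-\frac1p\Big),\qquad \gamma=\frac{s\nu}{s\nu+1}. \tag{1.3}$$

1. Least squares is strongly consistent for every absolutely continuous $\mu_0$ (Theorem 3).
2. Its squared error is $O(M^{-\gamma})$ for all $K,N,L,T$, with no coercivity assumption and no logarithm (Theorem 4).
3. For $N\ge d+3$ and $L=1$, the minimax exponent is $\gamma$. For $N\ge N_0(d)$ and every $L$, the bound on least squares is sharp up to a constant (Theorem 5).
4. There is a bounded, compactly supported density for which coercivity is false (Proposition 7). Items 1 and 2 therefore cannot be obtained by verifying the hypothesis of LMT.

For $p=\infty$, the bounds on $\mathbb E\|\widehat\phi-\phi\|_\rho$ compare as follows.

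| Class | LMT, assuming coercivity | Here, $d=2$ | Here, $d=3$ | Here, any $d\ge2$ |
|---|---|---|---|---|
| Lipschitz ball | $M^{-1/4}$ | $M^{-1/4}$ | $M^{-1/3}$ | $M^{-(d-1)/(2d)}$ |
| Smoothness $s$ | $(\log M/M)^{s/(2s+1)}$ | $M^{-s/(2s+2)}$ | $M^{-s/(2s+1)}$ | $M^{-s/(2s+2/(d-1))}$ |

The exponent has a geometric explanation. Three collinear agents can exert nonzero forces on each other that cancel exactly. Within distance $\varepsilon$ of such configurations, the forces cancel up to $O(\varepsilon)$. This region can have probability $\varepsilon^\nu$, and then receives about $M\varepsilon^\nu$ samples. An $s$-smooth perturbation of the kernel can hide a residual of size $\varepsilon$ at about $\varepsilon^{-1/s}$ distances. The two counts agree when $\varepsilon^\nu=M^{-\gamma}$.

Several tools are borrowed. The covering argument for interpolants is standard; see Anthony and Bartlett (2000). The entropy estimate is due to Lorentz (1966). The facts on self-stresses are classical in rigidity theory (Asimow and Roth, 1978; Bolker and Roth, 1980).

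Our minimax bound follows the strategy of Aronow and Lopatto (2026) for variance estimation under rough designs. That strategy matches density-weighted moments on small clusters of samples, and reweights the priors to cancel the Poisson normalization. In our problem a sample involves many distances, so clusters are branching trees. We match moments on them by adapting the argument of Erdős, Lovász and Spencer (1979) for the independence of densities of connected graphs.

### 1.2 Discussion and future work

The restriction $d\ge2$ is necessary (Section 3.1). As in the theory of LMT, the observations are exact. We minimize (1.2) over the whole smoothness class, as LMT do for the Lipschitz ball, whereas their second estimator uses a finite-dimensional space. We have not optimized the dependence of the constants on $N$ and $T$.

The lower bounds concern the worst case over $\mu_0$, and a particular $\mu_0$ may allow a faster rate. The lower bound for arbitrary estimators loses a factor $M^{o(1)}$ and is proved for $L=1$. Whether an estimator other than least squares can improve the exponent when $L\ge2$ is left open.

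### 1.3 Notation

A *kernel* is a family $\varphi=(\varphi_{kk'})$ of bounded Borel functions on $[0,\infty)$ that vanish beyond a fixed range $R$. We write $\|\varphi\|_\infty=\max_{k,k'}\sup_r|\varphi_{kk'}(r)|$, so that
$$|f_\varphi(X)_i|\le KR\|\varphi\|_\infty. \tag{1.4}$$
The admissible set $\mathcal K_{R,S}$ consists of the kernels with $\|\varphi_{kk'}\|_\infty+\mathrm{Lip}[\varphi_{kk'}]\le S$ on $[0,\infty)$. We always assume $\phi\in\mathcal K_{R,S}$. For $s\ge1$, $\mathcal K^s_{R,S}$ is the subset whose components have Hölder norm $\|\cdot\|_{C^s([0,R])}\le S$, where $C^s=C^{s-1,1}$ for integer $s$.

A *lattice cube* is a translate of $[0,1)^{dN}$ by an integer vector. The positive constants $c,C$ may depend on the fixed parameters of the model and of the hypothesis space. They do not depend on $M$, $L$ or $\mu_0$.

### 1.4 Outline and organization

Section 2 states the main theorems and proves the upper bounds. Section 3 describes the obstruction to coercivity. The lower bounds and auxiliary lemmas are proved in the Appendix.

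## 2 Learning theory

### 2.1 Measures and function spaces

Let $\rho^{kk'}$ be the law of $r_{ij}(t_l)$, where $X(0)\sim\mu_0$, the index $l$ is uniform, and $(i,j)$ is uniform among pairs of distinct agents of types $(k,k')$. Set $\rho^{kk'}=0$ if there is no such pair. As in LMT, define
$$\|\varphi\|_\rho^2=\sum_{k,k'}\int|\varphi_{kk'}(r)\,r|^2\,d\rho^{kk'}(r),\qquad 
\mathcal Q(\varphi)=\frac1L\sum_l\mathbb E\|f_\varphi(X(t_l))\|_{\mathcal S}^2 .$$
The *coercivity condition* holds on a set of kernels, with constant $c_{\rm co}>0$, if $\mathcal Q(\varphi)\ge c_{\rm co}\|\varphi\|_\rho^2$ on that set.

For $1<p\le\infty$ and $A\ge1$, let $\mathcal P_p(A)$ be the set of probability densities with
$$\sum_{Q\text{ lattice cube}}\|\mu_0\|_{L^p(Q)}\le A .$$
Every nondegenerate Gaussian density and every bounded density with bounded support lies in some $\mathcal P_\infty(A)$. No independence, symmetry, smoothness or lower bound is required.

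Let $\mathcal N(\mathcal H,\eta)$ be the least number of closed $\|\cdot\|_\infty$-balls of radius $\eta$ that cover $\mathcal H$. Our rates hold for hypothesis spaces that satisfy, for some $s\ge1$,
$$\sup_{\varphi\in\mathcal H}\|\varphi\|_\infty\le S_0,\qquad \log\mathcal N(\mathcal H,\eta)\le V\eta^{-1/s}\quad(0<\eta\le1). \tag{2.1}$$

**Lemma 1.** *Let $\mathcal L_n$ be linear spaces of kernels with $\dim\mathcal L_n\le c_0K^2n$. Then (2.1) holds for*
$$\mathcal A^s=\{\varphi:\ \|\varphi\|_\infty\le S,\ \ \mathrm{dist}_\infty(\varphi,\mathcal L_n)\le c_1n^{-s}\text{ for all }n\ge1\}.$$

The approximation hypothesis of LMT says that $\phi\in\mathcal A^s$. Taking piecewise polynomials for $\mathcal L_n$ shows that $\mathcal K^s_{R,S}$ satisfies (2.1), and that $\mathcal K_{R,S}$ does so with $s=1$.

### 2.2 Learnability without coercivity

Rotating agent $j$ about agent $i$ turns one term of $f_\varphi(X)_i$ and leaves the others fixed. Cancellation of that term is therefore confined to a small spherical cap. Write
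$$a^\varphi_{ij}(X)=|\varphi_{k_ik_j}(r_{ij})|\,r_{ij}.$$

**Proposition 2.** *Let $d\ge2$ and let $\mu_0$ be absolutely continuous. There is a function $\Theta$, with $\Theta(\varepsilon)\to0$ as $\varepsilon\to0$, such that for every kernel $\varphi$, all $i\ne j$, $t\in[0,T]$ and $\varepsilon>0$,*
$$\mathbb P\big(|f_\varphi(X(t))_i|<\varepsilon\, a^\varphi_{ij}(X(t))\big)\le\Theta(\varepsilon). \tag{2.2}$$
*If $\mu_0\in\mathcal P_p(A)$, then $\Theta(\varepsilon)\le CA\varepsilon^\nu$. In all cases,*
$$\|\varphi\|_\rho^2\le K^2\big(N\varepsilon^{-2}\mathcal Q(\varphi)+R^2\|\varphi\|_\infty^2\,\Theta(\varepsilon)\big). \tag{2.3}$$

*Proof.* Let $Y=\{X:|f_\varphi(X)_i|<\varepsilon a^\varphi_{ij}(X)\}$. Fix all agents except $j$, and write $x_j=x_i+ru$ with $|u|=1$. Then
$$f_\varphi(X)_i=v+\frac{a\,u}{N_{k_j}},\qquad a=\varphi_{k_ik_j}(r)\,r,$$
where $v$ does not depend on $(r,u)$. On $Y$ we have $a\ne0$, and hence $r\le R$.

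For fixed $r$, any two directions $u,u'$ that give points of $Y$ satisfy $|u-u'|<2N\varepsilon$. These directions thus have surface measure at most $C\varepsilon^{d-1}$. Integrating over $r\in[0,R]$ and over the other agents gives $|Y\cap Q|\le C\varepsilon^{d-1}$ for every lattice cube $Q$.

The field $f_\phi$ is bounded and globally Lipschitz, uniformly over $\mathcal K_{R,S}$. For $t\le T$, its flow $\Psi_t$ is therefore bi-Lipschitz with bounded constants. Hence $\Psi_t(Q)$ meets a bounded number of lattice cubes, and $|Q\cap\Psi_t^{-1}(Y)|\le C\varepsilon^{d-1}$. This proves (2.2) with
$$\Theta(\varepsilon)=\sum_Q\sup\{\mu_0(U):U\subset Q,\ |U|\le C\varepsilon^{d-1}\}.$$
Each term tends to zero and is at most $\mu_0(Q)$, so $\Theta(\varepsilon)\to0$ by dominated convergence. For $\mu_0\in\mathcal P_p(A)$, Hölder's inequality gives $\Theta(\varepsilon)\le CA\varepsilon^\nu$.

Finally, $(a_{ij}^\varphi)^2$ is at most $N\varepsilon^{-2}\|f_\varphi\|_{\mathcal S}^2$ outside $Y$ and at most $R^2\|\varphi\|_\infty^2$ on $Y$. Averaging gives (2.3). ∎

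### 2.3 Consistency and rate of convergence

**Theorem 3 (Consistency).** *Let $d\ge2$ and let $\mu_0$ be absolutely continuous. Let $\mathcal H_M$ be compact subsets of a fixed compact set of kernels, with $\mathrm{dist}_\infty(\phi,\mathcal H_M)\to0$. If $\widehat\phi_M$ minimizes $\mathcal E_M$ over $\mathcal H_M$, then $\|\widehat\phi_M-\phi\|_\rho\to0$ almost surely.*

*Proof.* By (1.4), the functionals $\mathcal E_M$ and $\mathcal Q(\cdot-\phi)$ have a common Lipschitz constant on the compact set. The strong law of large numbers, applied on finite nets, shows that $\mathcal E_M\to\mathcal Q(\cdot-\phi)$ uniformly there, almost surely. Also
$$\mathcal E_M(\widehat\phi_M)\le K^3R^2\,\mathrm{dist}_\infty(\phi,\mathcal H_M)^2\to0 .$$
Thus $\mathcal Q(\widehat\phi_M-\phi)\to0$. Apply (2.3) to $\widehat\phi_M-\phi$, let $M\to\infty$, and then let $\varepsilon\to0$. ∎

**Theorem 4 (Rate of convergence).** *Let $\mathcal H$ contain $\phi$ and satisfy (2.1), and let $0<\delta<1$. With probability at least $1-\delta$, every minimizer $\widehat\phi$ of $\mathcal E_M$ over $\mathcal H$ has the following properties.*

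*(a) If $d\ge2$ and $\mu_0\in\mathcal P_p(A)$, then*
$$\|\widehat\phi-\phi\|_\rho^2\le C\Big(AM^{-\gamma}+\frac{\log(1/\delta)}M\Big).$$

*(b) For any $d$ and $\mu_0$, if coercivity holds on $\mathcal H-\phi$, then*
$$\|\widehat\phi-\phi\|_\rho^2\le \frac{C\log(e/\delta)}{c_{\rm co}M}.$$

*For any measurable choice of minimizer, $\mathbb E\|\widehat\phi-\phi\|^2_\rho$ is accordingly at most $CAM^{-\gamma}$ in case (a) and $C/(c_{\rm co}M)$ in case (b).*

Part (a) is the main upper bound. Part (b) is the usual gain from noiseless data, and we record it to complete the comparison with LMT. Their coercivity hypotheses imply that of (b): by homogeneity when $\mathcal H=\mathcal K_{R,S}$, and by uniform approximation from $\bigcup_n\mathcal L_n$ when $\mathcal H=\mathcal A^s$.

*Proof.* For a kernel $\varphi$, define a function of the initial condition by
$$D_\varphi(X(0))=\frac1{KR}\max_{i,l}|f_{\varphi-\phi}(X(t_l))_i| .$$
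By (1.4), $|D_\varphi-D_{\varphi'}|\le\|\varphi-\varphi'\|_\infty$. Since $\mathcal E_M(\phi)=0$, every minimizer has $D_{\widehat\phi}=0$ at all $M$ sampled initial conditions.

For each integer $j\ge0$, take a minimal $2^{-j}$-net of $\mathcal H$ and put
$$p_j=\frac{V2^{j/s}+j+1+\log(1/\delta)}M .$$
If a net element $\varphi$ has $\mu_0(D_\varphi>2^{-j})>p_j$, then all samples miss this set with probability at most $e^{-Mp_j}$. By a union bound, with probability at least $1-\delta$ this happens for no $j$ and no net element. We work on that event.

Let $\varphi$ be a net element within $2^{-j}$ of $\widehat\phi$. Then $D_\varphi\le2^{-j}$ at every sample, so $\mu_0(D_\varphi>2^{-j})\le p_j$. It follows that $\mu_0(D_{\widehat\phi}>2^{1-j})\le p_j$, and therefore
$$\mu_0(D_{\widehat\phi}>2\eta)\le\frac{C\eta^{-1/s}+\log(1/\delta)}M\qquad\text{for all }0<\eta\le1. \tag{2.4}$$

(a) Hold $\widehat\phi$ fixed. For a new trajectory, set $a=a_{ij}^{\widehat\phi-\phi}(X(t_l))/(2RS_0)\in[0,1]$. If $a>y$ and $D_{\widehat\phi}\le2\eta$, then the event in (2.2) occurs for the kernel $\widehat\phi-\phi$ with $\varepsilon=K\eta/(S_0y)$. Hence
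$$\mathbb P(a>y)\le\frac{C\eta^{-1/s}+\log(1/\delta)}M+CA\Big(\frac\eta y\Big)^\nu .$$
For $0<y\le1$, choose $\eta=yM^{-s/(s\nu+1)}$. The right side is then at most
$$C(y^{-1/s}+A)M^{-\gamma}+\frac{\log(1/\delta)}M.$$
Integrate against $2y\,dy$ on $[0,1]$, average over times and pairs of agents, and sum over pairs of types.

(b) We have $\mathcal Q(\widehat\phi-\phi)\le K^3R^2\int D_{\widehat\phi}^2\,d\mu_0$ and $D_{\widehat\phi}\le2S_0$. Integrating (2.4) bounds this by $C\log(e/\delta)/M$. Now apply coercivity.

The bounds in expectation follow by integrating the tails. ∎

### 2.4 Optimality of the rate

**Theorem 5.** *Let $d\ge2$, $s\ge1$, $1<p\le\infty$ and $A\ge2$. The following hold for every division of the agents into types.*

*(a) Let $N\ge d+3$ and $L=1$. For every $\gamma'>\gamma$ and all sufficiently large $M$,*
$$\inf_{\widehat\phi}\ \sup_{\phi\in\mathcal K^s_{R,S},\ \mu_0\in\mathcal P_p(A)}\mathbb E\|\widehat\phi-\phi\|_\rho^2\ge M^{-\gamma'},$$
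*where the infimum is over all estimators. The minimax risk is therefore $M^{-\gamma+o(1)}$.*

*(b) There is $N_0(d)$ such that the following holds for $N\ge N_0(d)$ and all $L,T,M$. For $\phi=0$ and some $\mu_0\in\mathcal P_p(A)$, with probability at least $1/2$, some minimizer of $\mathcal E_M$ over $\mathcal K^s_{R,S}$ satisfies $\|\widehat\phi-\phi\|_\rho^2\ge cM^{-\gamma}$.*

The proof is in Sections 4.3–4.6.

## 3 Discussion of the coercivity condition

### 3.1 Self-stresses

Let $E$ be the set of unordered pairs of agents, and let $b=|E|$. For a configuration of distinct points, define $\mathsf B(X):\mathbb R^E\to\mathbb R^{dN}$ by
$$(\mathsf B(X)a)_i=\sum_{j\ne i}a_{ij}\frac{x_j-x_i}{r_{ij}} .$$
Elements of $\ker\mathsf B(X)$ are called *self-stresses*. For $h\in C_c^\infty(0,R)$, put $\phi^h_{kk'}(r)=N_{k'}h(r)/r$. Then
$$f_{\phi^h}(X)=\mathsf B(X)\big(h(r_e)\big)_{e\in E}. \tag{3.1}$$

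Let $\sigma^*\in\mathbb R^E$ have $\sigma^*_{12}=\sigma^*_{23}=1$, $\sigma^*_{13}=-1$ and all other entries zero. It is a self-stress whenever $x_2$ lies strictly between $x_1$ and $x_3$.

When $d=1$ this is an open condition. Near such a configuration with distinct distances in $(0,R)$, we can arrange $h(r_e)=\sigma^*_e$ for all $e$, so that $f_{\phi^h}=0$ on an open set. Thus for $d=1$ and $N\ge3$, a bounded density does not ensure identifiability.

From now on let $d\ge2$ and $N\ge d+3$. We call $X_*$ a *reference configuration* if:

- **(G1)** $x_2$ lies strictly between $x_1$ and $x_3$, and the distances $r_e$ are distinct and lie in $(0,R)$;
- **(G2)** any set of at most $d+1$ of the points that does not contain all of $x_1,x_2,x_3$ is affinely independent;
- **(G3)** two distinct segments $[x_i,x_j]$ are parallel only if all their endpoints are among $x_1,x_2,x_3$.

To construct one, start from three unequally spaced collinear points. Each further point has to avoid only a null set. A final dilation makes all distances smaller than $R$.

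**Lemma 6.** *Near a reference configuration there are smooth maps $\sigma(X)$ and $\omega^e(X)$, $e\in E$, with values in $\ker\mathsf B(X)$, such that $\omega^e_e(X)=1$, and $\sigma(X)=\sigma^*$ whenever $x_1,x_2,x_3$ are collinear. If $N\ge N_0(d)$, the reference configuration and the maps can be chosen so that*
$$|\omega^e_{e'}(X)|\le\tfrac12\qquad\text{for all }e'\ne e. \tag{3.2}$$

Fix $X_*$ as in the lemma. Near $X_*$, the configurations with $x_1,x_2,x_3$ collinear form a submanifold of codimension $d-1$. Choose a smooth chart
$$X=\Xi(y,z),\qquad y\in\mathbb R^{dN-d+1},\quad z\in\mathbb R^{d-1},\qquad \Xi(0,0)=X_*,$$
in which this submanifold is $\{z=0\}$.

Choose disjoint closed intervals $I_e\subset(0,R)$ centered at $r_e(X_*)$, and $h_*\in C_c^\infty(0,R)$ equal to $\sigma^*_e$ on $I_e$. Fix a small $\tau_0>0$ such that, for $|y|,|z|\le\tau_0$, Lemma 6 applies and $r_e(\Xi(y,z))$ lies in the middle half of $I_e$. On this set,
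$$|f_{\phi^{h_*}}(X)|=|\mathsf B(X)\sigma^*|\le C|z|,\qquad h_*(r_{12})=1. \tag{3.3}$$

### 3.2 A bounded density for which coercivity fails

**Proposition 7.** *Let $\phi=0$. There is a bounded, compactly supported density $\mu_0$ for which coercivity fails on $\mathcal K^s_{R,S}$, for all $s$, $L$ and $T$.*

*Proof.* Choose $\vartheta\in(0,1)$ so that $(\vartheta R,R)$ contains $\operatorname{supp}h_*$ and all the $I_e$. For $j\ge1$, let $\pi_j$ be the law of $\vartheta^j\,\Xi(y,z)$, with $(y,z)$ uniform on $\{|y|\le\tau_0,\ |z|\le\tau_0/j\}$. Let $\mu_0=\sum_jm_j\pi_j$, with positive weights that decrease fast enough for the density to be bounded.

Put $h_j(r)=h_*(\vartheta^{-j}r)$. The field $f_{\phi^{h_j}}$ vanishes on the support of $\pi_i$ for $i\ne j$. Since trajectories are constant and $\mathsf B$ is invariant under dilations, (3.3) gives
$$\mathcal Q(\phi^{h_j})\le Cm_jj^{-2},\qquad \|\phi^{h_j}\|_\rho^2\ge cm_j .$$
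A small multiple of $\phi^{h_j}$ lies in $\mathcal K^s_{R,S}$ and has the same ratio $\mathcal Q/\|\cdot\|_\rho^2$. This ratio tends to zero. ∎

## 4 Appendix: proofs

### 4.1 Proof of Lemma 1

For $\varphi\in\mathcal A^s$, choose $\varphi_j\in\mathcal L_{2^j}$ within $c_12^{-js}$ of $\varphi$, and set $\varphi_{-1}=0$. The difference $\varphi_j-\varphi_{j-1}$ lies in a ball of radius $C2^{-js}$ in a fixed space of dimension at most $C2^j$.

For $0\le j\le J$, cover this ball at radius $2^{-Js-(J-j)}$. By the volume bound, the logarithm of the number of balls needed is at most $C2^j(J-j+1)$. Sums of centers form a $(c_1+2)2^{-Js}$-net of $\mathcal A^s$. The logarithm of its size is at most $C\sum_{j\le J}2^j(J-j+1)\le C2^J$. ∎

### 4.2 Proof of Lemma 6

*Constant rank.* A vector $(v_i)$ lies in $\ker\mathsf B(X)^\top$ exactly when $(v_i-v_j)\cdot(x_i-x_j)=0$ for all $i,j$. Normalize $x_1=v_1=0$. The condition becomes $v_i\cdot x_j=-v_j\cdot x_i$ for all $i,j$. Near $X_*$ the $x_j$ span $\mathbb R^d$, so this says that $v_i$ is the image of $x_i$ under a single skew-symmetric matrix.

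Hence $\mathsf B(X)$ has constant rank near $X_*$, and the orthogonal projection $P(X)$ onto its kernel is smooth. Put $\sigma(X)=P(X)\sigma^*$. Given a self-stress $a$ at $X_*$ with $a_e\ne0$, put
$$\omega^e(X)=\frac{P(X)a}{(P(X)a)_e}.$$
It remains to find such an $a$ for each $e$.

*Existence.* An *affine dependency* is a vector $\lambda$ with $\sum_i\lambda_i=0$ and $\sum_i\lambda_ix_i=0$. If $\lambda,\lambda'$ are affine dependencies, substitution shows that
$$a_{ij}=(\lambda_i\lambda'_j+\lambda_j\lambda'_i)\,r_{ij} \tag{4.1}$$
is a self-stress. Since $N\ge d+3$, the pair $e$ lies in a set of $d+2$ agents that omits one of $1,2,3$. By (G2), this set carries an affine dependency with no zero coefficient. Use it for both $\lambda$ and $\lambda'$.

*The bound (3.2).* In this step constants depend only on $d$. Fix $d+1$ small balls in the unit cube, placed so that any choice of one point from each is a simplex whose barycentric coordinates are bounded by $C$ on the cube. By perturbing a grid, choose $N$ points in the cube that satisfy (G1)–(G3) up to dilation, are $cN^{-1/d}$-separated, and include at least $cN$ points in each ball.

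Let $e=\{i,j\}$. In each ball, take the centroid of the points other than $x_i,x_j$. Writing $x_i$ as an affine combination of these centroids gives a dependency $\lambda$ with $\lambda_i=1$, $\lambda_j=0$ and all other entries $O(1/N)$. Define $\lambda'$ in the same way with $i$ and $j$ exchanged.

Then (4.1) has $a_e=r_e\ge cN^{-1/d}$, and all its other entries are $O(1/N)$. For large $N$ we obtain $|\omega^e_{e'}(X_*)|\le CN^{1/d-1}\le1/4$. Continuity gives (3.2) near $X_*$. ∎

### 4.3 Nearly collinear samples

*Distances.* Put $\varrho_e(y)=r_e(\Xi(y,0))$. For $e\ne e'$, the differentials of $\varrho_e$ and $\varrho_{e'}$ at $0$ are linearly independent.

To see this, note that dilation changes $\log r_e$ and $\log r_{e'}$ at the same nonzero rate. It suffices to find a motion that preserves collinearity and changes them at different rates. If both pairs lie in $\{1,2,3\}$, slide $x_2$ along the line. Otherwise, stretch $\mathbb R^d$ in the direction of the segment $e$ and use (G3).

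After decreasing $\tau_0$, we may thus use $\varrho_e,\varrho_{e'}$ as two of the local coordinates. If $y$ is uniform on $\{|y|\le\tau\}$ with $\tau\le\tau_0$, then for all intervals $I,I'$,
$$\mathbb P(\varrho_e\in I)\le \frac{C|I|}\tau,\qquad \mathbb P(\varrho_e\in I,\ \varrho_{e'}\in I')\le \frac{C|I||I'|}{\tau^2}. \tag{4.2}$$

*Cells.* Let $n$ be a large integer and $\kappa>0$ a small constant. A *cell of type $e$* is an interval $v=[i/n,(i+1)/n)\subset I_e$ with $i\in\mathbb Z$. Fix $\psi\in C_c^\infty(0,1)$ equal to $1$ on $[\kappa,1-\kappa]$, and let $\psi_v(r)=\psi(nr-i)$. The supports are disjoint, so $\|\sum_va_v\psi_v\|_{C^s}\le Cn^s\max_v|a_v|$. Consequently, for each $C'$ there is $c_*>0$ such that
$$h=c_*\Big(\theta h_*+\sum_va_v\psi_v\Big),\quad \theta\in\{0,1\},\quad |a_v|\le C'n^{-s}
\quad\Longrightarrow\quad\phi^h\in\mathcal K^s_{R,S}. \tag{4.3}$$

*Initial distributions.* For $1/n\le\tau\le\tau_0$ and $0<\varepsilon\le c/n$, consider the set
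$$\{(y,z):\ |y|\le\tau,\ |z|\le\varepsilon,\ \ \mathrm{dist}(n\varrho_e(y),\mathbb Z)\ge2\kappa\text{ for all }e\}.$$
Let $\Omega$ be its image under $\Xi$, and let $\pi$ be the image of the uniform law on it.

The last constraint removes at most $Cn\tau$ intervals of length $4\kappa/n$ from the range of each $\varrho_e$. By (4.2), we can fix $\kappa$ so that it removes at most half the volume. With $c$ small, $|r_e(X)-\varrho_e(y)|\le\kappa/n$ on $\Omega$. Thus $r_e(X)$ and $\varrho_e(y)$ lie in the same cell, which we call $v(X,e)$, and
$$\psi_{v(X,e)}(r_e(X))=1\qquad(X\in\Omega). \tag{4.4}$$

Let $\pi_\infty$ be uniform on a lattice cube in which all pairwise distances exceed $R$. Every $f_\varphi$ vanishes on this cube. For measurable $W:\Omega\to[1/2,2]$, define
$$w=c\,(\tau^{dN-d+1}\varepsilon^{d-1})^{1-1/p},\qquad \mu_W=\frac{\pi_\infty+wW\pi}{1+w\int W\,d\pi}. \tag{4.5}$$
The density of $\pi$ is at most $C/(\tau^{dN-d+1}\varepsilon^{d-1})$, and $\Omega$ meets boundedly many lattice cubes. For $c$ small, it follows that $\mu_W\in\mathcal P_p(2)$ and $\mu_W\ge w\pi/4$. If $\mu_0=\mu_W$, and either $L=1$ or $\phi=0$, then every kernel satisfies
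$$\|\varphi\|_\rho^2\ge cw\int|\varphi_{k_1k_2}(r_{12})\,r_{12}|^2\,d\pi. \tag{4.6}$$

*Clusters.* Given samples $X_1,X_2,\dots$ in $\Omega$, form the bipartite graph that joins sample $m$ to its $b$ cells $v(m,e)=v(X_m,e)$. Unvisited cells are omitted. The connected components are called *clusters*.

By a *tree* we mean a connected acyclic bipartite graph of this kind: each sample is joined to exactly one cell of each type. Isomorphisms must send samples to samples and preserve the types of cells. A tree with $j$ samples has $1+j(b-1)$ cells.

**Lemma 8.** *Let the samples be the points in $\Omega$ of an i.i.d. sample or of a Poisson process, with mean measure on $\Omega$ at most $\Lambda\pi$. Put $\Gamma=C\Lambda/(n\tau)$, with $C$ sufficiently large, and suppose $\Gamma\le1/2$. Then the graph has a cycle with probability at most $2\Gamma^2$. It has a cluster with more than $q$ samples with probability at most $q!\,\Lambda\Gamma^q$.*

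*Proof.* In both models, the mean measure of ordered $j$-tuples of distinct samples is at most $(\Lambda\pi)^{\otimes j}$. By (4.2), a draw from $\pi$ visits a prescribed cell with probability at most $C/(n\tau)$. It visits two prescribed cells of different types with probability at most $(C/(n\tau))^2$.

A cycle passes through $j\ge2$ samples and $j$ cells, and consecutive cells have different types. There are at most $b^j$ choices of types. Reveal the samples in order. Each of the samples $2,\dots,j-1$ must visit one prescribed cell, and the last must visit two. The expected number of these cycles is at most $\Gamma^j$. Summing over $j\ge2$ gives the first bound.

A cluster with more than $q$ samples contains $q+1$ samples, each of which after the first shares a cell with an earlier one. The same count gives the second bound. ∎

**Lemma 9.** *For every tree $F$ with samples $1,\dots,j$, there are smooth functions $\alpha_v(X_1,\dots,X_j)$, indexed by its cells and defined for all $X_m=\Xi(y_m,z_m)$ with $|y_m|,|z_m|\le\tau_0$, such that*
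$$\sigma^*+(\alpha_{v(m,e)})_{e\in E}\in\ker\mathsf B(X_m)\qquad(m=1,\dots,j). \tag{4.7}$$
*They vanish when all $z_m=0$, and they are equivariant under isomorphisms of trees. If (3.2) holds, then $|\alpha_v|\le C\max_m|z_m|$, with $C$ independent of $F$.*

*Proof.* Order the samples so that each after the first shares a cell with an earlier one. Since $F$ has no cycle, exactly one cell of each new sample has appeared before. Put $\Delta_m=\sigma(X_m)-\sigma^*$.

Assign the values $\Delta_1$ to the cells of the first sample. Suppose the old cell of sample $m$ has type $e$ and carries the value $a$. Assign to the cells of sample $m$ the values
$$\Delta_m+(a-\Delta_{m,e})\,\omega^e(X_m).$$
This keeps the value $a$ on the old cell and gives (4.7). The functions obtained are smooth, and they vanish when all $z_m=0$.

All entries of all $\Delta_m$ are bounded by $\Delta:=C\max_m|z_m|$. Under (3.2), if $|a|\le3\Delta$, the new values are bounded by $\Delta+4\Delta/2=3\Delta$. The uniform bound follows by induction.

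Finally, choose one tree from each isomorphism class and average its functions over its automorphism group. The constraints (4.7) are affine in $\alpha$, so averaging preserves all the stated properties. ∎

### 4.4 Proof of Theorem 5(b)

Choose $X_*$ so that (3.2) holds. Take $\tau=\tau_0$, $\varepsilon=cn^{-s}$ and $\mu_0=\mu_W$ with $W\equiv1$. Then $w\asymp n^{-s\nu}$. Take $n=\lceil C_1M^{1/(1+s\nu)}\rceil$, with $C_1$ large enough that Lemma 8 applies with $\Lambda=Mw$.

With probability at least $1/2$, all clusters are trees. Define $\alpha_v$ on each cluster by Lemma 9, set $\alpha_v=0$ on unvisited cells, and put
$$h=c_*\Big(h_*+\sum_v\alpha_v\psi_v\Big).$$
By (4.3), $\phi^h\in\mathcal K^s_{R,S}$. By (3.1), (4.4) and (4.7), $f_{\phi^h}$ vanishes at every sampled initial condition. The true trajectories are constant, so $\mathcal E_M(\phi^h)=0$.

On $\Omega$ we have $h(r_{12})\ge c_*/2$. Hence (4.6) gives $\|\phi^h\|_\rho^2\ge cw\ge cM^{-\gamma}$. ∎

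### 4.5 Matching moments on trees

The kernel just constructed depends on the sample. For a minimax bound it must be drawn in advance. We achieve this by giving the cells hidden labels, which affect both the kernel and the initial density.

Fix an integer $q\ge3$. From now on, constants may depend on $q$. Let $\mathcal T$ contain one tree from each isomorphism class with at most $q$ samples. For $F\in\mathcal T$, attach a variable $u_m\in\mathbb R^{dN}$ to each sample and a variable $\mathsf t_v\in\mathbb R$ to each cell.

Let $\mathcal V$ be the finite-dimensional space of families $(P_F)_{F\in\mathcal T}$, where $P_F$ is a polynomial in $(u,\mathsf t)$ of total degree at most $q$ that is invariant under the automorphisms of $F$. Write $[\,\cdot\,]_q$ for the Taylor polynomial of total degree $q$ at the origin.

A *scheme with $J$ labels* is a pair $(W,g)$. Here $g\in\mathbb R^J$, and $W(u;\boldsymbol\ell)$ is a polynomial in $u\in\mathbb R^{dN}$ of degree at most $q$ for each $\boldsymbol\ell\in\{1,\dots,J\}^E$. Define
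$$\Phi_F(W,g)=\Big[\mathbb E_\ell\ \prod_mW\big(u_m;(\ell_{v(m,e)})_e\big)\exp\Big(\sum_v\mathsf t_v\,g_{\ell_v}\Big)\Big]_q, \tag{4.8}$$
where $\mathbb E_\ell$ averages over independent uniform labels $\ell_v\in\{1,\dots,J\}$. Then $\Phi=(\Phi_F)_F$ is a polynomial map from the vector space of schemes to $\mathcal V$.

**Lemma 10.** *For some $J$ there is a scheme $(W^1,g^1)$ at which the differential of $\Phi$ maps onto $\mathcal V$, with $\max_\ell|g^1_\ell|<1$ and $|W^1(0;\boldsymbol\ell)-1|<1/4$ for all $\boldsymbol\ell$.*

*Proof.* Replace the average in (4.8) by the sum over labelings. This multiplies each $\Phi_F$ by a positive constant and does not affect the rank of the differential.

*Step 1: with $qb$ labels, the values of $\Phi$ span $\mathcal V$.* Fix $F\in\mathcal T$ and a monomial $\prod_mu_m^{a_m}\prod_v\mathsf t_v^{i_v}$ of degree at most $q$, where the $a_m$ are multi-indices. Identify the cells of $F$ with distinct labels. Let
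$$W(u;\boldsymbol\ell)=c_m\,u^{a_m}\quad\text{if }\boldsymbol\ell=(v(m,e))_e\text{ for a sample }m\text{ of }F,$$
and let $W=0$ otherwise. Then $\Phi(W,g)$ is a $\mathcal V$-valued polynomial in the real parameters $c_m$ and $g_v$. Its coefficients lie in the span of its values.

Consider the coefficient of $\prod_mc_m\prod_vg_v^{i_v}$ in $\Phi_{F'}$. Only labelings that induce a bijection from the samples of $F'$ to those of $F$ contribute. Such a labeling maps the cells of $F'$ onto those of $F$ and preserves types. The two trees have equally many cells, so it is an isomorphism.

The coefficient therefore vanishes for $F'\ne F$. For $F'=F$, it is a positive multiple of the symmetrization of the chosen monomial. These elements span $\mathcal V$.

*Step 2: the differential is onto at some scheme.* Suppose a linear functional on $\mathcal V$ annihilates the range of the differential at every scheme with $qb$ labels. Its composition with $\Phi$ is constant, and hence zero because $\Phi(0)=0$. By Step 1 the functional is zero. Thus there are finitely many schemes at which the ranges of the differentials together span $\mathcal V$.

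Place these schemes on disjoint label sets, and put $W=0$ on tuples that mix different sets. Since every tree is connected, $\Phi$ of a scheme combined in this way is the sum of the values of $\Phi$ on its parts. Varying the parts separately shows that the differential at the combined scheme is onto.

*Step 3: positivity.* For this number of labels, some maximal minor of the Jacobian of $\Phi$ is a nonzero polynomial. It is therefore nonzero at schemes arbitrarily close to $W\equiv1$, $g=0$. ∎

### 4.6 Proof of Theorem 5(a)

*Step 1: scales.* Set $\tau=n^{-1/q}$ and $\varepsilon=\tau^3n^{-s}$. By (4.5),
$$w=cn^{-s\nu-D/q},\qquad D=(dN+2d-2)(1-1/p).$$
Let $n$ be the least positive integer with $Mw\le n\tau^2$. As $M\to\infty$, we have $n\to\infty$ and
$$w\asymp M^{-\gamma_q},\qquad\gamma_q=\frac{s\nu+D/q}{1+s\nu+(D-2)/q}. \tag{4.9}$$
Since $\gamma_q\to\gamma$ as $q\to\infty$, it suffices to bound the minimax risk below by $cw$ for each fixed $q$.

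For $X=\Xi(y,z)$, use the rescaled coordinate $u(X)=(y,\,n^s\tau^{-2}z)$. On $\Omega$ we have $|u|\le2\tau$. For $F\in\mathcal T$, express the functions of Lemma 9 in these coordinates and put
$$\beta_v(u)=n^s\tau^{-1}\alpha_v .$$
Since $\alpha_v$ is smooth and vanishes when all $z_m=0$, its $C^{q+1}$ norm as a function of $u$ is $O(\tau^2n^{-s})$ on a fixed neighborhood of $0$. Thus $\|\beta_v\|_{C^{q+1}}\le C\tau$ there.

*Step 2: two schemes.* Take $(W^1,g^1)$ from Lemma 10. We claim that for large $n$ there is a scheme $(W^0,g^0)$, tending to $(W^1,g^1)$ as $n\to\infty$, such that
$$\Phi_F(W^0,g^0)=\Big[\Phi_F(W^1,g^1)\exp\Big(-\sum_v\mathsf t_v\beta_v(u)\Big)\Big]_q\qquad(F\in\mathcal T). \tag{4.10}$$
Indeed, the right sides form an element of $\mathcal V$ by equivariance, and this element is within $O(\tau)$ of $\Phi(W^1,g^1)$. The claim follows from the submersion theorem. For large $n$, both schemes satisfy $|g^\theta_\ell|\le1$, and $1/2\le W^\theta\le2$ for $|u|\le2\tau$.

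*Step 3: two priors.* For $\theta\in\{0,1\}$ and a labeling $\ell$ of all cells, put
$$W_{\theta,\ell}(X)=W^\theta\big(u(X);(\ell_{v(X,e)})_e\big),\qquad X\in\Omega .$$
Under the prior $\Pi_\theta$, draw $\ell$ with density
$$Z_\theta^{-1}\exp\Big(2Mw\int W_{\theta,\ell}\,d\pi\Big) \tag{4.11}$$
with respect to the uniform law, where $Z_\theta$ is the normalizing constant. Independently, draw i.i.d. variables $U_v$ with a fixed density $\chi\in C_c^\infty(-1,1)$. Set
$$\xi_v=U_v+\tau g^\theta_{\ell_v},\qquad h=c_*\Big(\theta h_*+n^{-s}\sum_v\xi_v\psi_v\Big),\qquad\phi=\phi^h,\qquad\mu_0=\mu_{W_{\theta,\ell}} .$$
By (4.3) and (4.5), both priors are supported in $\mathcal K^s_{R,S}\times\mathcal P_p(2)$.

Consider the experiment in which the initial conditions form a Poisson process with mean measure $2M(\pi_\infty+wW_{\theta,\ell}\pi)$, and their velocities are observed. Given the parameters and the number of points, the points are i.i.d. with law $\mu_0$. Their number is at least $M$ with probability $1-o(1)$, uniformly in the parameters.

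The points outside $\Omega$ have zero velocity. They are independent of the rest of the data, and their law does not depend on the parameters. We can therefore ignore them when comparing the two priors.

Let $\mathcal G$ be the event that $\Omega$ contains at most $n$ samples and that every cluster is a tree with at most $q$ samples. Apply Lemma 8 with $\Lambda=4Mw\le4n\tau^2$, so that $\Gamma\le C\tau$. Since $n\tau^q=1$, the lemma and Markov's inequality give
$$\mathbb P(\mathcal G^c)\le C\tau^2\qquad\text{for every value of the parameters}. \tag{4.12}$$

*Step 4: the law of the data.* On $\mathcal G$, define $\zeta_v=\xi_v-\theta\tau\beta_v$ for each visited cell, where $\beta_v$ is evaluated at the samples in the cluster of $v$. By (3.1), (4.4) and (4.7),
$$f_\phi(X_m)=c_*\mathsf B(X_m)\big(\theta\sigma^*_e+n^{-s}\xi_{v(m,e)}\big)_e=c_*n^{-s}\,\mathsf B(X_m)\big(\zeta_{v(m,e)}\big)_e .$$
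Under both priors, the velocities are thus the same function of the positions and of $\zeta$. It suffices to compare the joint laws of the positions and $\zeta$.

List the samples in random order. The weight (4.11) cancels the exponential factor in the Poisson likelihood. What remains is an average over independent uniform labels, which factors over clusters. Hence, on the part of $\mathcal G$ with $j$ samples, the joint law under $\Pi_\theta$ is
$$\frac1{Z_\theta}\,\frac{(2Mw)^j}{j!}\prod_{\text{clusters }F}G_F^\theta(u,\zeta)\ \,d\pi^{\otimes j}\,d\zeta, \tag{4.13}$$
where
$$G_F^\theta(u,\zeta)=\mathbb E_\ell\prod_{m\in F}W^\theta\big(u_m;(\ell_{v(m,e)})_e\big)\prod_{v\in F}\chi\Big(\zeta_v-\tau\big(g^\theta_{\ell_v}-\theta\beta_v(u)\big)\Big).$$

*Step 5: comparison.* In the last formula, replace the displayed factor $\tau$ by a variable $\eta$, keeping $W^\theta$, $g^\theta$ and $\beta$ fixed. The result is a function of $(u,\eta)$ with values in $L^1(d\zeta)$. Its derivatives of order $q+1$ are bounded near the origin, uniformly in $n$.

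Its Taylor polynomial of degree $q$ is obtained by substituting $\mathsf t_v=-\eta\,\partial_{\zeta_v}$ in
$$\Big[\Phi_F(W^\theta,g^\theta)\exp\Big(-\theta\sum_v\mathsf t_v\beta_v(u)\Big)\Big]_q$$
and applying the resulting operator to $\prod_v\chi(\zeta_v)$. By (4.10), this Taylor polynomial is the same for $\theta=0$ and $\theta=1$.

Now set $\eta=\tau$ and use $|u_m|\le2\tau$. Since $\|G_F^1(u,\cdot)\|_{L^1}\ge2^{-q}$, Taylor's theorem gives
$$\|G_F^0(u,\cdot)-G_F^1(u,\cdot)\|_{L^1}\le C\tau^{q+1}\,\|G_F^1(u,\cdot)\|_{L^1}.$$
There are at most $n$ clusters, and they involve disjoint sets of the variables $\zeta_v$. Therefore
$$\Big\|\prod_FG_F^0-\prod_FG_F^1\Big\|_{L^1}\le\big((1+C\tau^{q+1})^n-1\big)\Big\|\prod_FG_F^1\Big\|_{L^1}\le C\tau\,\Big\|\prod_FG_F^1\Big\|_{L^1}.$$

Let $\mathfrak m_\theta$ be the finite measure on $\mathcal G$ given by (4.13) without the factor $Z_\theta^{-1}$. Integrating over positions and summing over $j$, we get $\|\mathfrak m_0-\mathfrak m_1\|\le C\tau\|\mathfrak m_1\|$ in variation norm. The normalizations of $\mathfrak m_0$ and $\mathfrak m_1$ are then within $2C\tau$ of each other, and they are the two conditional laws given $\mathcal G$. Together with (4.12), this shows that the laws of the data under $\Pi_0$ and $\Pi_1$ are at total variation distance $O(\tau)$.

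*Step 6: testing.* Let $\widehat\phi$ be any estimator based on $M$ observations. Apply it to $M$ randomly chosen points of the Poisson experiment, and set $\widehat\phi=0$ if there are fewer than $M$ points. Put
$$H(X)=\widehat\phi_{k_1k_2}(r_{12})\,r_{12}/N_{k_2},$$
and let $\widehat\theta$ be a value $\theta'\in\{0,1\}$ that minimizes $\|H-c_*\theta'\|_{L^2(\pi)}$.

On $\Omega$ we have $|h(r_{12})-c_*\theta|\le2c_*n^{-s}$. For large $n$, the event $\widehat\theta\ne\theta$ therefore implies $\|H-h(r_{12})\|_{L^2(\pi)}\ge c_*/4$. By (4.6), it implies $\|\widehat\phi-\phi\|_\rho^2\ge cw$.

By Step 5, the probabilities of this event under the two priors sum to at least $1-o(1)$. There are fewer than $M$ points with probability $o(1)$, and otherwise the chosen points are an i.i.d. sample from $\mu_0$. Hence some pair $(\phi,\mu_0)\in\mathcal K^s_{R,S}\times\mathcal P_p(2)$ satisfies $\mathbb E\|\widehat\phi-\phi\|_\rho^2\ge cw$ in the original experiment. Choosing $q$ with $\gamma_q<\gamma'$ in (4.9) completes the proof. ∎
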